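# Trading Run Time for Statistical Precision: A Conditional Lower Bound and a Matching Algorithm for Sparse Regression in Sup-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every noise vector, the calibrated lasso has sup-norm error $O(r^*/(nc))$, where $r^*$ is the effective noise and $c$ is a compatibility constant. We determine the cost of removing the factor $1/c$. We consider known sparsity and normalized designs on which a sparse version of $c$ is at least a small fixed constant, so that exhaustive search has error $O(r^*/n)$. Under the randomized exponential time hypothesis, no algorithm that runs in time $\ell^{o(\log \ell)}$ on inputs of length $\ell$ improves the lasso's worst-case guarantee by more than an absolute constant, however small $c$ is. In time $\ell^{O(\log \ell)}$, on the other hand, the error $O(r^*/n)$ is attainable up to a chosen numerical tolerance. Our analysis also yields unconditional lower bounds for every normalized design.

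## I. Introduction

Feature selection requires estimates that are accurate in every coordinate. Sup-norm guarantees provide such accuracy, and the lasso is the best-known efficient estimator that has them. Taheri, Lim, and Lederer [1], building on [2], show that these guarantees survive data-driven tuning and early stopping. For every noise vector $u$, their estimator satisfies

$$\|\tilde\beta-\beta^*\|_\infty\le \frac{9r^*}{nc},\qquad r^*:=2\|X^\top u\|_\infty, \tag{1}$$

where $c$ is a compatibility constant of the design $X$ [1, Lemma 3 and Corollary 5].

The constant $c$ measures the design on a cone that contains dense vectors. This cone comes from $\ell_1$-regularization: an exhaustive search only needs the design to behave well on sparse vectors. We ask whether a better algorithm can avoid the factor $1/c$, and at what run time. This is one form of the link between error bounds and run times that [1] leaves for future work.

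We answer the question for designs on which exhaustive search has error $O(r^*/n)$, in the quantitative sense of Section II. Under a standard hardness assumption, (1) is optimal up to an absolute constant among polynomial-time guarantees that hold for all noise vectors. The factor $1/c$ disappears at a quasi-polynomial run time, and our two bounds on that run time agree up to the constant in the exponent.

### A. Related Work and Contributions

Compatibility constants are known to be necessary for prediction with the lasso [3], [4]. For general algorithms, the closest result is that of Zhang, Wainwright, and Jordan [5]: unless NP $\subset$ P/poly, restricted eigenvalues enter the prediction error of polynomial-time estimators with sparse outputs. Other worst-case results concern the sparsity needed for a good fit [6], [7], and there is average-case evidence for gaps in prediction [8], [9].

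Our Theorem 2 concerns the sup-norm, allows arbitrary outputs, and gives the exact order in $c$. Theorem 6 shows that this gap closes in quasi-polynomial time. We are not aware of earlier versions of either result.

Chen, Li, Tian, and Zhu [10] show that random designs need $n\gtrsim s^2$ samples for the error $O(r^*/n)$ when the $s$-sparse signal and the noise can depend on the design. Corollary 4 extends this requirement to every normalized design with $p\ge 2n$.

We use several ideas from elsewhere. Theorem 3 is a sup-norm counterpart of Oliveira's transfer principle [11]. Its proof combines Maurey's sampling [12], matching pursuit [13], and dyadic averaging in the spirit of Kalton's work on quasi-linear maps [14]. The algorithm uses approximate inverses as in [15] and enumerates samples as in [16]. The scaling of the reduction is that of birthday repetition [17]. Its ingredients are the Fourier uncertainty principle [18], linearity testing [19], and the use of one function value to single out a member of a list [20].

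### B. Notation

The vector $\nu_S$ agrees with $\nu$ on $S$ and vanishes elsewhere. A vector is $k$-sparse if it has at most $k$ non-zero entries. We write $e_j$ for the unit vectors and $\delta_x$ for the unit mass at $x$. Inputs to algorithms are rational, and $\ell$ is their total bit length.

## II. Methodology

This section states the framework and the main results. The proofs are in the Appendix.

### A. Statistical Framework

We observe $X\in\mathbb R^{n\times p}$ and $y=X\beta^*+u$, where $\beta^*$ is $s$-sparse. As in [1], the noise $u$ is arbitrary and enters the bounds only through $r^*$. All designs are *normalized*: their columns have Euclidean norm at most $\sqrt n$.

With $\Sigma:=X^\top X/n$, we define

$$c_s:=\min\Bigl\{\frac{\|\Sigma\nu\|_\infty}{\|\nu\|_\infty}:\ \nu\ne0,\ \|\nu_{S^c}\|_1\le3\|\nu_S\|_1\text{ for some }|S|\le s\Bigr\},$$

$$\phi_k:=\min\Bigl\{\frac{\|\Sigma\nu\|_\infty}{\|\nu\|_\infty}:\ \nu\neq 0\text{ is }k\text{-sparse}\Bigr\}\le 1 .$$

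If $c_s\ge c$, the compatibility condition of [1] holds for all supports of size at most $s$. The sparse constant $\phi_k$ describes what is possible without limits on the run time.

**Lemma 1 (Statistical benchmark).** *Let $K_s$ be the infimum of all $K$ for which some estimator has sup-norm error at most $Kr^*/n$ for all $s$-sparse $\beta^*$ and all $u$. Then*

$$\frac1{2\phi_{2s}}\le K_s\le\frac1{\phi_{2s}} .$$

Our computational lower bound uses the randomized exponential time hypothesis [21].

**Assumption 1 (Hardness of satisfiability).** *There is $a>0$ such that no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{aN})$.*

By [22], Assumption 1 implies the same statement, with a possibly smaller $a>0$, for formulas promised to have at most one satisfying assignment.

### B. Lower Bounds

**Theorem 2 (Computational lower bound).** *Suppose that Assumption 1 holds, and fix an integer $\kappa\ge2$. There is $\delta>0$ such that the following is true for every $c\in(0,1/200]$. Consider the problems in which $X$ is normalized,*

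$$c_s\ge c,\qquad \phi_{\kappa s}\ge\frac1{2500\kappa},$$

*and $\beta^*$ has exactly $s$ non-zero entries, each of size at least $r^*/(100nc)$. No randomized algorithm with run time $O(\ell^{\delta\log\ell})$ achieves*

$$\|\tilde\beta-\beta^*\|_\infty\le\frac{r^*}{250\,nc}$$

*with probability at least $2/3$ on each of these problems. The same is true for recovering the support. Both statements hold even if the algorithm is given $s$ and $r^*$.*

Exhaustive search has error at most $2500\kappa r^*/n$ on these problems, so the gap is unbounded as $c\to0$. The theorem covers every solver, tuning rule, and regularizer. It also shows that the beta-min condition of [1] has the smallest order that polynomial time permits.

The next result compares the two design constants. It is unconditional, and it is the basis of our algorithm.

**Theorem 3 (Transfer principle).** *For every normalized design, integer $m\ge1$, and $\nu\in\mathbb R^p$,*

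$$\phi_{3m}\|\nu\|_\infty\le\|\Sigma\nu\|_\infty+\frac{7\|\nu\|_1}{m}.$$

Direct sampling would give a remainder of order $\|\nu\|_1\sqrt{\log (p)/m}$. Our run-time bound needs both the faster rate in $m$ and the absence of $p$.

**Corollary 4 (Bounds for every design).** *For every normalized design and all integers $s,m\ge1$:*

1. *$c_s\ge\phi_{3m}-28s/m$;*
2. *if $c_s>0$ and $m\ge28s/c_s$, then $K_{2m}\ge1/(4c_s)$;*
3. *if $p\ge2n$, then $K_{2m}\ge m/(28\sqrt n)$.*

For $\kappa$ divisible by three, Part 1 gives $c_s\ge\phi_{\kappa s}-84/\kappa$. The order $1/\kappa$ in Theorem 2 is therefore the largest that allows an unbounded gap. Part 2 shows, design by design, that no estimator improves on the order $r^*/(nc_s)$ if it must also handle sparsity levels of order $s/c_s$.

### C. A Matching Method

Write $b:=X^\top y/n$ and $\Delta(\beta):=\|b-\Sigma\beta\|_\infty$. The residual $\Delta$ is observable, and $\rho:=\Delta(\beta^*)=r^*/(2n)$. Any guess of the support can be completed to a sparse vector with a controlled residual.

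**Lemma 5 (Completing a support).** *For each set $T$ of $s$ coordinates, one can compute from $X$, $y$, and $T$ in polynomial time a $3s$-sparse vector $\beta[T]$ with*

$$\Delta(\beta[T])\le\rho+\|\beta^*_{T^c}\|_1/s .$$

Theorem 3 lets us restrict the guesses to a short list.

**Algorithm 1.** *Inputs:* $X$, $y$, $s$, a constant $\phi>0$, and a tolerance $r_{\min}>0$.

1. By linear programming, write $I=H\Sigma+\Gamma$, where the rows of $H$ have $\ell_1$-norm at most $1/\phi$ and the entries of $\Gamma$ have size at most $7/(s\phi)$. Set $\tilde\beta:=0$ and $t:=\lceil5\cdot10^5\phi^{-4}\ln(2p)\rceil$.
2. Set $\Delta:=\Delta(\tilde\beta)$. If $\Delta\le r_{\min}/n$, return $\tilde\beta$.
3. For each average $\omega$ of $t$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed, form
$$v:=\tilde\beta+H(b-\Sigma\tilde\beta)+(8s\Delta/\phi)\,\Gamma\omega .$$
Let $T$ index the $s$ largest entries of $|v|$, and compute $\beta[T]$.
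4. If one of these vectors has residual at most $\Delta/2$, make it the new $\tilde\beta$ and go to Step 2. Otherwise, return $\tilde\beta$.

**Theorem 6 (Guarantee for Algorithm 1).** *Let $X$ be normalized, $1\le s\le p$, and $\phi_{4s}\ge\phi>0$. For every $s$-sparse $\beta^*$ and every $u$, Algorithm 1 runs in time $(2p)^{O(\phi^{-4}\log (2p))}\ell^{O(1)}$ and satisfies*

$$\|\tilde\beta-\beta^*\|_\infty\le\frac{7\max\{r^*,r_{\min}\}}{n\phi^2}.$$

The algorithm needs neither a compatibility condition nor knowledge of $r^*$. The tolerance $r_{\min}$ plays the role of the smallest tuning parameter in [1], and it can be exponentially small.

Taking $\kappa=4$ makes the bounds meet. Under Assumption 1, for normalized designs with $\phi_{4s}\ge10^{-4}$ and $c_s\ge c$, where $c\le1/200$, and for known $s$ and $r_{\min}\le r^*$, we obtain:

| Run time | Best worst-case error |
|---|---|
| from polynomial up to $\ell^{\delta\log\ell}$ | $\Theta(r^*/(nc))$ |
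| from $\ell^{C\log\ell}$ on | $\Theta(r^*/n)$ |

Here, $\delta$ and $C$ do not depend on $c$.

## III. A Hard Example

We now construct the problems behind Theorem 2. We first encode a formula as a sparse point of an affine space and then turn that space into a design.

### A. From Formulas to Subspaces

Given $\kappa$, set

$$\kappa':=\kappa+1,\qquad R:=2000\kappa',\qquad k:=2\kappa R^2 .$$

Let $F$ be a field whose size $q\ge k^2R^2$ is a power of two. These quantities depend only on $\kappa$.

Consider a 3-CNF formula on $N$ variables with exactly one satisfying assignment. Let $d$ be minimal with $d(d+1)/2\ge N$, and let $\mathcal Z$ be the set of symmetric $d\times d$ matrices over $F$. We identify the variables with entries of $Z\in\mathcal Z$ and fix the surplus entries by unit clauses. The satisfying assignment is then a 0/1 matrix $Z^*\in\mathcal Z$.

For a signed measure $\mu$ on $\mathcal Z$ and $A,Y\in F^{d\times j}$, put

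$$\mu_A(Y):=\mu\{Z:ZA=Y\}.$$

When a column of $A$ is a unit vector, the equation $ZA=Y$ prescribes a column of $Z$. We call $(A,Y)$ *forbidden* if some prescribed entry lies outside $\{0,1\}$ or some prescribed entries falsify a clause. Adding columns keeps a pair forbidden, and $(A,Z^*A)$ is never forbidden.

Set $s_0:=q^{8d}$ and $p_0:=s_0^2$. Let $\mathcal V\subset\mathbb R^{p_0}$ consist of the vectors

$$w=\bigl(\mu_A(Y)\bigr)_{A,Y\in F^{d\times8}}$$

that come from a signed measure $\mu$ and vanish at all forbidden pairs. Note that $w(0,0)=\mu(\mathcal Z)$, and define

$$\mathcal K:=\{w\in\mathcal V:w(0,0)=0\}.$$

The measure $\delta_{Z^*}$ gives a 0/1 vector $w^*\in\mathcal V$ with $s_0$ ones. The key fact is that no non-zero vector in $\mathcal K$ is close to being sparse.

**Lemma 7 (Spread).** *For all $w\in\mathcal K$ and all sets $T$ of at most $\kappa s_0$ coordinates,*

$$\|w\|_\infty\le\frac{\|w\|_1}{s_0}\qquad\text{and}\qquad\|w\|_\infty\le\frac{200\,\|w_{T^c}\|_1}{s_0}.$$

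### B. From Subspaces to Designs

Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. Pick any $w^0\in\mathcal V$ with $w^0(0,0)=1$. Then $\Pi w^0=\Pi w^*$.

Set $p:=p_0^2$, $s:=s_0p_0$, and $n:=4p$. We view $\nu\in\mathbb R^p$ as $p_0$ vectors $\nu^1,\dots,\nu^{p_0}\in\mathbb R^{p_0}$ with mean $\bar\nu$. For a rational $\varepsilon\in[0,1]$, define

$$X\nu:=p_0\bigl(p_0\Pi\bar\nu,\ (\nu^i-\bar\nu)_{i\le p_0},\ \varepsilon\nu,\ 0\bigr),$$

$$y:=p_0\bigl(p_0\Pi w^0,\,0,\,0,\,0\bigr),\qquad \beta^*:=(w^*,\dots,w^*).$$

The first block of rows enforces the linear constraints, and the second ties the copies together. The third sets the compatibility constant. The last pads the design to $n$ rows.

**Lemma 8 (Properties of the example).** *The data $X$ and $y$ can be computed from the formula in time polynomial in $p$ and the bit length of $\varepsilon$. The design is normalized, and*

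$$r^*=\frac{n\varepsilon^2}{2},\qquad c_s\ge\frac{\varepsilon^2}{180},\qquad\phi_{\kappa s}\ge\frac1{2500\kappa}.$$

## IV. Discussion

Under Assumption 1, the factor $1/c$ in (1) is a cost of polynomial run time, even on designs where it is statistically unnecessary. On the class summarized after Theorem 6, removing it takes time $\ell^{\Theta(\log\ell)}$.

The exact order $1/c$ is established for guarantees that hold for all noise vectors, as (1) does, and the noise in our example depends on $\beta^*$. The hardness itself needs no such noise: with $\varepsilon=0$, we have $u=0$, and recovering $\beta^*$ still solves the formula. We do not determine the best polynomial-time dependence on $c$ under independent Gaussian noise.

The hard designs have $n=4p$, so the difficulty does not come from a lack of samples. Our constants are large, and Algorithm 1 is not meant for practical use. Whether its factor $\phi^{-2}$ can be reduced to $\phi^{-1}$, in line with Lemma 1, remains open.

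## Appendix: Proofs

### A. Bounds for General Designs

**Proof of Lemma 1.** Let $\bar\beta$ minimize $\Delta$ over the $s$-sparse vectors. Then $\bar\beta-\beta^*$ is $2s$-sparse, and $\|\Sigma(\bar\beta-\beta^*)\|_\infty\le2\rho=r^*/n$. This gives the upper bound.

For the lower bound, write a minimizer in the definition of $\phi_{2s}$ as $\nu=\beta_1-\beta_2$ with $s$-sparse $\beta_1,\beta_2$. The outcome $y=X(\beta_1+\beta_2)/2$ arises from either target with $r^*=n\phi_{2s}\|\nu\|_\infty$. Every estimate is at distance at least $\|\nu\|_\infty/2$ from one of the two. ∎

Write $Q:=X/\sqrt n$, so that $\Sigma=Q^\top Q$ and the columns of $Q$ have norm at most one.

**Lemma 9 (Matching pursuit).** *For all $v\in\mathbb R^n$ and $m\ge1$, there is an $m$-sparse vector $\Psi(v)$ with*

$$\|Q^\top v-\Sigma\Psi(v)\|_\infty\le\|v\|_2/\sqrt m .$$

*It can be computed in polynomial time from $\Sigma$ and $Q^\top v$ if $m\le p$.*

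**Proof.** Start at $\psi=0$. In each step, set $\theta:=Q^\top v-\Sigma\psi$, pick $j$ with $|\theta_j|=\|\theta\|_\infty$, and add $\theta_je_j$ to $\psi$. This lowers $\|v-Q\psi\|_2^2$ by $(2-\Sigma_{jj})\theta_j^2\ge\|\theta\|_\infty^2$. Among the first $m$ iterates, the one with the smallest $\|\theta\|_\infty$ therefore has $\|\theta\|_\infty^2\le\|v\|_2^2/m$. ∎

**Proof of Theorem 3.** We may assume that $\phi:=\phi_{3m}>0$ and $\|\nu\|_1=1$. Draw independent vectors that equal $\operatorname{sign}(\nu_j)e_j$ with probability $|\nu_j|$. Let $\nu^{(i)}$ be the mean of the first $2^im$ draws, and put $v_i:=Q(\nu-\nu^{(i)})$. Then

$$\mathbb E\nu^{(i)}=\nu,\qquad\mathbb E\|v_i\|_2\le(2^im)^{-1/2}.$$

*Step 1: The correction $\Psi(v_0)$ is almost unbiased.* Define $v_i'$ like $v_i$ but from the next $2^im$ draws, so that $v_{i+1}=(v_i+v_i')/2$. The vector

$$D_i:=\Psi(v_{i+1})-\tfrac12\Psi(v_i)-\tfrac12\Psi(v_i')$$

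is $3m$-sparse. Lemma 9 gives

$$\phi\|D_i\|_\infty\le\|\Sigma D_i\|_\infty\le\frac{\|v_{i+1}\|_2+\frac12\|v_i\|_2+\frac12\|v_i'\|_2}{\sqrt m}.$$

Since $v_i$ and $v_i'$ have the same distribution,

$$\phi\,\|\mathbb E\Psi(v_{i+1})-\mathbb E\Psi(v_i)\|_\infty\le\frac{2^{-(i+1)/2}+2^{-i/2}}{m}.$$

Moreover, $\phi\|\Psi(v_i)\|_\infty\le\|\Sigma\Psi(v_i)\|_\infty\le2\|v_i\|_2$, so $\mathbb E\Psi(v_i)\to0$. Summing over $i\ge0$ yields

$$\phi\,\|\mathbb E\Psi(v_0)\|_\infty\le(3+2\sqrt2)/m<6/m .$$

*Step 2: Conclusion.* The vector $\nu^{(0)}+\Psi(v_0)$ is $2m$-sparse, and $\Sigma\nu^{(0)}+Q^\top v_0=\Sigma\nu$. Hence,

$$\phi\,\|\nu^{(0)}+\Psi(v_0)\|_\infty\le\|\Sigma\nu\|_\infty+\|v_0\|_2/\sqrt m .$$

Jensen's inequality gives $\phi\|\nu+\mathbb E\Psi(v_0)\|_\infty\le\|\Sigma\nu\|_\infty+1/m$. Step 1 completes the proof. ∎

**Proof of Corollary 4.** Vectors in the cone satisfy $\|\nu\|_1\le4s\|\nu\|_\infty$, so Theorem 3 gives Part 1. Under the condition of Part 2, it follows that $\phi_{4m}\le\phi_{3m}\le2c_s$, and Lemma 1 applies.

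For Part 3, let $P$ be the orthogonal projection in $\mathbb R^{2n}$ onto the kernel of the first $2n$ columns of $X$. Its trace is at least $n$, so $P_{jj}\ge1/2$ for some $j$. The kernel vector $\nu:=Pe_j$ satisfies

$$\|\nu\|_1\le\sqrt{2nP_{jj}}\le2\sqrt n\,P_{jj}\le2\sqrt n\,\|\nu\|_\infty .$$

Theorem 3 gives $\phi_{4m}\le\phi_{3m}\le14\sqrt n/m$, and Lemma 1 applies again. ∎

### B. The Algorithm

**Proof of Lemma 5.** Minimize $\Delta(\xi)+\|\xi_{T^c}\|_1/s$ over $\xi\in\mathbb R^p$ by linear programming. Comparison with $\beta^*$ bounds the minimum by $\rho+\|\beta^*_{T^c}\|_1/s$.

Sampling as in the proof of Theorem 3 gives an $s$-sparse $\xi'$ such that $v:=Q(\xi_{T^c}-\xi')$ satisfies $\|v\|_2^2\le\|\xi_{T^c}\|_1^2/s$. We find it deterministically by fixing the $s$ draws one at a time, each time minimizing the conditional expectation of $\|v\|_2^2$.

Set $\beta[T]:=\xi_T+\xi'+\Psi(v)$, with $m=s$ in Lemma 9. This vector is $3s$-sparse, and $\|\Sigma(\xi-\beta[T])\|_\infty\le\|\xi_{T^c}\|_1/s$. Thus $\Delta(\beta[T])$ is at most the minimum above. ∎

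**Proof of Theorem 6.** We proceed in three steps.

*Step 1: The matrices $H$ and $\Gamma$ exist.* The compact convex set

$$\{\Sigma h+g:\ \|h\|_1\le1/\phi,\ \|g\|_\infty\le7/(s\phi)\}$$

has the support function $\nu\mapsto(\|\Sigma\nu\|_\infty+7\|\nu\|_1/s)/\phi$. By Theorem 3 with $m=s$, this function is at least $\nu_j$. The set therefore contains each $e_j$, which provides the $j$th rows of $H$ and $\Gamma$.

*Step 2: A round succeeds if $\Delta\ge12\rho/\phi$.* Every iterate is $3s$-sparse. Hence, $\nu:=\beta^*-\tilde\beta$ is $4s$-sparse, and

$$\|\nu\|_\infty\le(\Delta+\rho)/\phi . \tag{2}$$

Since $\Delta\ge\rho$, we have $\|\nu\|_1\le\Lambda:=8s\Delta/\phi$. So $\Gamma\nu$ is a convex combination of the vectors $\pm\Lambda\Gamma e_j$, whose entries have size at most $56\Delta/\phi^2$.

Draw $t$ of these vectors according to the weights of that combination. By Hoeffding's inequality, their mean differs from $\Gamma\nu$ by more than $\Delta/8$ in sup-norm with probability at most

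$$2p\exp\bigl(-t\phi^4/(2\cdot448^2)\bigr)<1 .$$

Some $\omega$ on the list therefore has $\|\Lambda\Gamma\omega-\Gamma\nu\|_\infty\le\Delta/8$. Because

$$\beta^*=\tilde\beta+H(b-\Sigma\tilde\beta)-H(b-\Sigma\beta^*)+\Gamma\nu,$$

the corresponding $v$ satisfies $\|v-\beta^*\|_\infty\le\eta:=\rho/\phi+\Delta/8$.

At most $s$ entries of $|v|$ exceed $\eta$, and they include all $j$ with $|\beta_j^*|>2\eta$. Thus $\|\beta^*_{T^c}\|_1\le2s\eta$. Lemma 5 gives

$$\Delta(\beta[T])\le\rho+2\eta\le3\rho/\phi+\Delta/4\le\Delta/2 .$$

*Step 3: Error and run time.* At termination, $\Delta\le r_{\min}/n$ or $\Delta<12\rho/\phi$. In both cases, (2) gives the stated bound.

The residual starts at $\|b\|_\infty$ and halves in each successful round, so the number of rounds is polynomial in $\ell$. Each round has at most $(2p)^t$ candidates. Bit lengths do not accumulate over the rounds, because $\beta[T]$ depends only on $X$, $y$, and $T$. ∎

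### C. The Hard Example

Expectations over vectors and matrices with entries in $F$ are uniform unless stated otherwise. For two matrices of equal size, put $\langle A,Y\rangle:=\operatorname{Tr}\bigl(\sum_{i,l}A_{il}Y_{il}\bigr)$, where $\operatorname{Tr}$ is the field trace from $F$ to $\mathbb F_2$. This $\mathbb F_2$-bilinear form is non-degenerate, so

$$\mathbb 1\{ZB=Y\}=\mathbb E_A(-1)^{\langle A,ZB\rangle+\langle A,Y\rangle}. \tag{3}$$

Symmetry of $Z$ gives $\langle A,ZB\rangle=\langle B,ZA\rangle$. Integrating (3) against any signed measure $\mu$ therefore yields, for any number of columns,

$$\mu_B(Y)=\mathbb E_A\sum_{Y'}(-1)^{\langle A,Y\rangle+\langle B,Y'\rangle}\mu_A(Y'). \tag{4}$$

We also use that $\mu_{AG}$ is the image of $\mu_A$ under $Y\mapsto YG$. Taking images does not increase $\ell_1$-norms.

Finally, we use the linearity test of [19] in its standard form. If a map $\zeta$ between finite abelian groups violates $\zeta(a+a')=\zeta(a)+\zeta(a')$ on a fraction $\theta<1/6$ of the pairs, then it differs from a homomorphism on a fraction at most $2\theta$ of the points.

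**Lemma 10 (Rigidity).** *Let $\lambda$ be a signed measure on $\mathcal Z$ with $\lambda_B(Y)=0$ for all forbidden pairs with three columns. Define*

$$\tau(\lambda):=\mathbb E_{A\in F^{d\times3}}\bigl[\|\lambda_A\|_1-\|\lambda_A\|_\infty\bigr].$$

*If $|\lambda(\mathcal Z)|>30\tau(\lambda)$, then $\lambda_a(Z^*a)\ne0$ for all $a\in F^d$.*

**Proof.** Rescale so that $\lambda(\mathcal Z)=1$ and $\tau:=\tau(\lambda)<1/30$.

*Step 1: Extracting an additive map.* Let $Y_A$ maximize $|\lambda_A(\cdot)|$, and put $\tau_A:=\|\lambda_A\|_1-\|\lambda_A\|_\infty$. Since $\lambda_A$ has total mass one, $\|\lambda_A-\delta_{Y_A}\|_1\le2\tau_A$.

For $a\in F^d$, let $\zeta(a)$ maximize $\lambda_a(\cdot)$. If $\tau_A<1/2$, then $\|\lambda_{Ag}-\delta_{Y_Ag}\|_1<1$ for all $g\in F^3$, which forces $\zeta(Ag)=Y_Ag$. By Markov's inequality, $\tau_A<1/2$ has probability at least $1-2\tau$.

Taking $g=e_1,e_2,e_1+e_2$ shows that $\zeta$ violates additivity with probability at most $2\tau<1/6$. So there is an additive map $\xi$ with $\mathbb P\{\zeta(a)\ne\xi(a)\}\le4\tau$. Applying $\xi$ column by column, we get $\mathbb P\{Y_A\ne\xi(A)\}\le2\tau+3\cdot4\tau$. Hence,

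$$\mathbb E_A\|\lambda_A-\delta_{\xi(A)}\|_1\le2\tau+28\tau<1 . \tag{5}$$

*Step 2: Identifying the map.* Let $\xi^*$ be the adjoint of $\xi$ with respect to $\langle\cdot,\cdot\rangle$. Apply (4) to $\lambda$ with $Y=\xi^*(B)$. Replacing $\lambda_A$ by $\delta_{\xi(A)}$ would make the right-hand side equal to one. By (5),

$$\lambda_B(\xi^*(B))>0\qquad\text{for every }B\in F^{d\times3}. \tag{6}$$

In particular, $\xi^*$ agrees on any three vectors with some symmetric matrix. It is therefore $F$-linear and symmetric. Using unit vectors as the columns of $B$, and recalling that $\lambda$ vanishes at forbidden pairs, shows that the matrix of $\xi^*$ has entries in $\{0,1\}$ and satisfies every clause. Thus $\xi^*=Z^*$. Now take $B=(a,0,0)$ in (6). ∎

**Proof of Lemma 7.** Let $\mu$ represent $w$. The first inequality follows from (4) with eight columns.

Suppose that the second inequality fails. After rescaling, $\|w\|_\infty=1$, some entry of $w$ equals $1$, and $\|w_{T^c}\|_1<s_0/200$. In particular,

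$$\mathbb E_{B\in F^{d\times8}}\|\mu_B\|_1=\|w\|_1/s_0\le\kappa'. \tag{7}$$

We derive contradictory bounds on $\mathbb E_{a\in F^d}\|\mu_a\|_1$.

*Step 1: $\mathbb E_a\|\mu_a\|_1\ge1/2$.* Pick an entry $\mu_B(Y)=1$ of $w$, and define $f(G):=\mu_{BG}(YG)$ for $G\in F^{8\times8}$. We have

$$\langle A,YG\rangle+\langle BG,Y'\rangle=\langle G,Y^\top A+B^\top Y'\rangle .$$

By (4) and (7), it follows that

$$f(G)=\sum_{\Omega\in F^{8\times8}}\pi(\Omega)(-1)^{\langle G,\Omega\rangle}\qquad\text{with }\|\pi\|_1\le\kappa'.$$

Now $|f|\le1$, and $f=1$ on the invertible matrices, which form a fraction at least $1-2/q$ of all matrices. So $\pi(0)=\mathbb Ef(G)\ge1-4/q$.

For independent $g,h\in F^8$ and $\Omega\ne0$,

$$\mathbb E(-1)^{\langle gh^\top,\Omega\rangle}=\mathbb P\{\Omega h=0\}\le1/q .$$

Hence, $\mathbb Ef(gh^\top)\ge1-(4+\kappa')/q\ge1/2$. Choose $g,h$ with $f(gh^\top)\ge1/2$. Since $f(0)=\mu(\mathcal Z)=0$, we have $h\ne0$, and so $f(gh^\top)=\mu_{Bg}(Yg)$. Identity (4) with one column proves the claim.

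*Step 2: Applying rigidity.* Let $\mu^{a,z}$ be the restriction of $\mu$ to $\{Z:Za=z\}$. It vanishes at the forbidden pairs with three columns, because its value there is an entry of $w$ at a forbidden pair. If $z\ne Z^*a$, the conclusion of Lemma 10 fails for $\mu^{a,z}$, so

$$|\mu_a(z)|\le30\,\tau(\mu^{a,z}).$$

Since $\mu_a$ has total mass zero, $\|\mu_a\|_1\le2\sum_{z\ne Z^*a}|\mu_a(z)|$.

For $A\in F^{d\times4}$, sort the entries $\mu_A(Y)$ into classes according to the first column of $Y$. Remove an entry of largest size from each class, and let $D(A)$ be the $\ell_1$-norm of the rest. Then $\mathbb E_a\sum_z\tau(\mu^{a,z})=\mathbb ED(A)$, and we obtain

$$\mathbb E_a\|\mu_a\|_1\le60\,\mathbb ED(A). \tag{8}$$

*Step 3: Rare matrices carry little mass.* Write $M(A):=\|\mu_A\|_1$ for $A\in F^{d\times4}$, and set $L:=2\kappa'R$. By (7) and Markov's inequality, $\mathbb P\{M>L\}\le1/(2R)$.

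Take independent $A,A'\in F^{d\times4}$ and distinct $t_1,\dots,t_R\in F$. The matrices $A_i:=A+t_iA'$ are uniform and pairwise independent, and $M(A_i)\le\|\mu_{(A,A')}\|_1$.

Let $\mathcal E_i$ be the event that $i$ is the only index with $M(A_i)>L$. These events are disjoint. Given $A_i$, all other indices $l$ have $M(A_l)\le L$ with probability at least $1/2$. By (7),

$$\kappa'\ge\sum_{i=1}^R\mathbb E\bigl[M(A_i)\mathbb 1_{\mathcal E_i}\bigr]\ge\frac R2\,\mathbb E\bigl[M\,\mathbb 1\{M>L\}\bigr].$$

Thus $\mathbb E[M\,\mathbb 1\{M>L\}]\le1/1000$.

*Step 4: Bounding $\mathbb ED(A)$.* Draw $B\in F^{d\times8}$ uniformly. Independently, draw $G\in F^{8\times4}$ uniformly among the matrices of rank four. Then $A:=BG$ is uniform, and the first column $g$ of $G$ is a uniform non-zero vector.

Put $T_B:=\{Y:(B,Y)\in T\}$, so that $\mathbb E|T_B|\le\kappa$. Let $\mathcal E$ be the event that the vectors $Yg$, $Y\in T_B$, are distinct. Two different matrices have the same product with $g$ with probability at most $1/q$. Distinguishing whether $|T_B|>k$, we find

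$$\mathbb P(\mathcal E^c)\le\frac\kappa k+\frac{k^2}{2q}\le\frac1{R^2}.$$

On $\mathcal E$, the points $YG$, $Y\in T_B$, lie in different classes, so $D(A)\le\sum_{Y\notin T_B}|\mu_B(Y)|$. On $\mathcal E^c$, we use $D(A)\le M(A)$ and Step 3. Together,

$$\mathbb ED(A)\le\frac{\|w_{T^c}\|_1}{s_0}+\frac L{R^2}+\frac1{1000}<\frac7{1000}.$$

Now (8) gives $\mathbb E_a\|\mu_a\|_1<0.42$, which contradicts Step 1. ∎

**Proof of Lemma 8.** We check the claims in five steps.

*Step 1: Computation.* Every signed measure on $\mathcal Z$ is a linear combination of the measures $\chi/|\mathcal Z|$, where $\chi$ ranges over the additive characters of $\mathcal Z$. Put $\chi_{A,B}(Z):=(-1)^{\langle A,ZB\rangle}$. By (3), the vector that belongs to $\chi/|\mathcal Z|$ has the entries

$$w(B,Y)=\mathbb E_A\bigl[(-1)^{\langle A,Y\rangle}\,\mathbb 1\{\chi=\chi_{A,B}\}\bigr].$$

Only the at most $p_0$ characters $\chi_{A,B}$ with $A,B\in F^{d\times8}$ give non-zero vectors. Equality of characters can be checked on an $\mathbb F_2$-basis of $\mathcal Z$, so these vectors can be listed in polynomial time. Gaussian elimination then gives $\mathcal V$, $\mathcal K$, $\Pi$, and $w^0$.

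*Step 2: Normalization and noise.* Since $p_0^2=n/4$, each column of $X$ has squared norm at most $(n/4)(1+1+\varepsilon^2)\le n$. Moreover, $u=y-X\beta^*=-p_0(0,0,\varepsilon\beta^*,0)$. Thus $X^\top u=-n\varepsilon^2\beta^*/4$, and $r^*=n\varepsilon^2/2$.

*Step 3: A decomposition.* Fix $\nu\in\mathbb R^p$ and put $\eta:=4\|\Sigma\nu\|_\infty$. The definition of $X$ gives

$$4(\Sigma\nu)^i=p_0\Pi\bar\nu+(\nu^i-\bar\nu)+\varepsilon^2\nu^i .$$

Taking differences shows that $\|\nu^i-\nu^l\|_\infty\le2\eta$ for all $i,l$.

Write $\bar\nu=w+z$ with $w\in\mathcal K$ and $z=\Pi\bar\nu$. Averaging over $i$ shows that $v:=(p_0+\varepsilon^2)z+\varepsilon^2w$ has $\|v\|_\infty\le\eta$. Since $z\perp w$, we get $\|z\|_2\le\|v\|_2/p_0\le\eta/\sqrt{p_0}$ and $\varepsilon^2\|w\|_2^2=v^\top w$. Therefore,

$$\|z\|_1\le\eta,\qquad\|\nu^i-w\|_\infty\le3\eta,\qquad\varepsilon^2\|w\|_2^2\le\eta\|w\|_1 . \tag{9}$$

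*Step 4: Sparse vectors.* Let $\nu$ be $\kappa s$-sparse, and let $T$ contain the coordinates $j$ with $\nu_j^i\ne0$ for all $i$. Then $|T|\le\kappa s_0$.

For $j\notin T$, one of the $\nu^i_j$ is zero, so all of them have size at most $2\eta$. Hence, $\|\bar\nu_{T^c}\|_1\le2\eta\kappa s/p_0=2\eta\kappa s_0$, and (9) gives $\|w_{T^c}\|_1\le3\eta\kappa s_0$. By Lemma 7 and (9),

$$\|\nu\|_\infty\le600\kappa\eta+3\eta\le2500\kappa\,\|\Sigma\nu\|_\infty .$$

*Step 5: Vectors in the cone.* We may assume that $\varepsilon>0$. Let $\|\nu\|_1\le4\|\nu_S\|_1$ with $|S|\le s$. By (9) and the Cauchy–Schwarz inequality,

$$\|\nu_S\|_1\le\sqrt{sp_0}\,\|w\|_2+3\eta s=p_0\bigl(\sqrt{s_0}\,\|w\|_2+3\eta s_0\bigr).$$

Using (9) again,

$$\|w\|_1\le\frac{\|\nu\|_1}{p_0}+\eta\le\frac{4\sqrt{s_0\eta\|w\|_1}}{\varepsilon}+13\eta s_0\le\frac{\|w\|_1}2+\frac{21\eta s_0}{\varepsilon^2}.$$

The first part of Lemma 7 gives $\|w\|_\infty\le42\eta/\varepsilon^2$. Thus $\|\nu\|_\infty\le45\eta/\varepsilon^2=180\|\Sigma\nu\|_\infty/\varepsilon^2$. ∎

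**Proof of Theorem 2.** Fix a rational $\varepsilon\in(0,1]$ with $180c\le\varepsilon^2\le200c$. For a formula with exactly one satisfying assignment, Lemma 8 gives a problem with

$$c_s\ge c,\qquad\phi_{\kappa s}\ge\frac1{2500\kappa},\qquad\frac{r^*}{nc}\le100 .$$

The $s$ non-zero entries of $\beta^*$ equal one, so this problem is in the stated class. The values of $s$ and $r^*$ are known from the construction.

An estimate with error at most $r^*/(250nc)\le2/5$ can be rounded to $\beta^*$. The support of $\beta^*$ lists the pairs $(A,Z^*A)$, and hence reveals $Z^*$.

Given a formula with at most one satisfying assignment, we build the data, run the supposed algorithm for its allotted time, and check the assignment it yields. We reject if any stage fails. This procedure never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $2/3$.

We have $p=q^{32d}$ and $d\le\sqrt{2N}+1$. For large $N$, both $\ell$ and the time for the construction are at most $p^{C_0}$ with an absolute constant $C_0$. The total time is therefore at most $2^{C_\kappa\delta N+O(\sqrt N)}$, where $C_\kappa$ depends only on $\kappa$. For sufficiently small $\delta$, this contradicts Assumption 1 in the form provided by [22]. ∎
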